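# Scaled Gradient Descent Can Converge to Zero: The Radius of Attraction in High-Order Tensor Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the local theory of scaled gradient descent (ScaledGD) for t-SVD tensor completion can be improved. We use the discrete Fourier transform, tensors with $\ell$ frontal slices of size $n\times n$, and Bernoulli sampling at rate $p$. We construct a tensor whose Fourier slices all have rank one, unit norm and bounded incoherence. Suppose that $n$ is large, $\ell\ge n^2$, $\log(n\ell)\le n^{1/20}$ and $n^{-1/3}\le p\le0.99$. Then, with high probability, projected ScaledGD converges to the **zero tensor** from an open, sample-dependent set of starting points within spectral distance $\tilde O(\sqrt{np/\ell})$ of the truth. A matching convergence theorem shows that this radius is sharp up to logarithms. For cubical tensors of fixed order $d\ge4$, it equals $\tilde\Theta(\sqrt p\,n^{(3-d)/2})$. For $d\ge5$, the failing starts are more accurate than the spectral initialization, so no proof by uniform convergence on a spectral or Frobenius ball can cover that initialization.

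## 1 Introduction

Completion under the tensor singular value decomposition (t-SVD) assumes that the frontal slices of a tensor have low rank after a transform along modes $3,\dots,d$ (Kilmer et al., 2013; Qin et al., 2022). Anonymous (n.d.) proposes projected ScaledGD for orders $d\ge4$ and analyzes it in two steps. The iteration contracts on a ball around the truth, and the spectral initialization lies in that ball.

For the discrete Fourier transform (DFT), this guarantee deteriorates with the number of slices $\ell=n_3\cdots n_d$. Summing Definition 13 of that paper over the rows shows that its incoherence parameter is at least $\ell$. Its sampling condition therefore requires $p\gtrsim\ell^3/n$, which excludes every large $n\times\cdots\times n$ tensor. One might hope to remove the loss by measuring the error in the tensor spectral norm, where the initialization is accurate slice by slice.

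We show that part of the loss can be removed and part cannot. Keep $p\le 0.99$, the rank, the condition number and the slicewise incoherence fixed, and ignore logarithms.

- For $n\le\ell\ll n^2$, the two-step argument succeeds for ScaledGD without projection. The earlier guarantee stops at $\ell\approx n^{1/3}$.
- For $\ell\gg n^2$, with $\ell$ polynomial in $n$, it fails for the DFT with or without projection. Some starts that are more accurate than the spectral initialization lead to zero under projection, and to arbitrarily large errors without it.

The boundary is the $n\times n\times n\times n$ tensor.

The failure has two causes. First, sampling couples the Fourier slices, so small errors in many slices can add up and almost erase one slice. Second, the preconditioner then makes that slice huge, and the projection responds by shrinking both factors in every slice. For our tensor, the resulting oscillation reinforces itself forever.

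**Outline.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the results and two supporting lemmas. Section 5 concludes, and the Appendix contains the remaining proofs.

## 2 Related Work

ScaledGD with the scaled projection was analyzed for matrices by Tong et al. (2021). Wu (2025) extended it to third-order t-SVD models, and Anonymous (n.d.) to higher orders. Both tensor completion guarantees have polynomial losses in $\ell$. Nuclear norm guarantees under the DFT depend only logarithmically on $\ell$ (Zhang & Aeron, 2017), so our obstruction concerns the iteration and not identifiability.

Known difficulties for t-SVD factorization involve rank-deficient slices. Liu et al. (2025) explain why over-parameterization harms ScaledGD, and Agyei-Kodie et al. (2026) find flat directions in tensor sensing for nonuniform multi-rank. For matrices, Cai et al. (2026) show that an accurate spectral initialization can need a sampling rate quadratic in the condition number. Our example has exactly specified slice ranks and condition number one.

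Our convergence proof combines the tangent-space isometry of Candès & Recht (2009) with a quadratic bound on the normal error, as in the local analysis of Cai et al. (2026). The additional ingredient is a bound on how much error all slices together can transfer into one slice.

## 3 Notations and Preliminaries

Tensors have size $n\times n\times n_3\times\cdots\times n_d$. The ground truth and the iterates are real. Let $\mathbb G=\mathbb Z_{n_3}\times\cdots\times\mathbb Z_{n_d}$, with characters $\chi_k$ for $k\in\mathbb G$. Put $\ell=|\mathbb G|$ and $\Lambda=\log(n\ell)$.

The Fourier slices of $\mathcal X$ are $X_k=\sum_g\chi_k(g)\mathcal X(:,:,g)$, and the t-product multiplies them slice by slice. We use the norms
$$\|\mathcal X\|=\max_k\|X_k\|,\qquad \|\mathcal X\|_2=\Big(\sum_k\|X_k\|_F^2\Big)^{1/2}=\sqrt\ell\,\|\mathcal X\|_F .$$

For a vector, $|x|$ is the Euclidean norm. The product $\circ$ and quotients of vectors are entrywise, and $X^\dagger$ is the pseudoinverse. The letters $c,C$ denote positive constants that may change between occurrences. "With high probability" means with probability $1-O(1/n)$.

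## 4 Main Results

### 4.1 Problem Formulation

Let every slice $X^\star_k=U_k\Sigma_kV_k^*$ of $\mathcal X^\star$ have rank $r$. Let $\sigma$ and $\kappa\sigma$ be the smallest and largest nonzero singular values over all slices.

**Definition 1 (Slicewise incoherence).** The tensor $\mathcal X^\star$ is $\mu$-incoherent if every row of every $U_k$ and $V_k$ has squared norm at most $\mu r/n$.

Each entry belongs to $\Omega$ independently with probability $p$. For an iterate $\mathcal X$ with slices $L_kR_k^*$ of rank $r$, put $\mathcal G=p^{-1}\mathcal P_\Omega(\mathcal X-\mathcal X^\star)$. ScaledGD replaces the factors by
$$L_k-\eta G_kR_k(R_k^*R_k)^{-1}\quad\text{and}\quad R_k-\eta G_k^*L_k(L_k^*L_k)^{-1}.$$
Their product depends only on $\mathcal X$:
$$\Psi(\mathcal X)_k=X_k-\eta M_k(G_k)+\eta^2G_kX_k^\dagger G_k,\qquad M_k(Z)=X_kX_k^\dagger Z+ZX_k^\dagger X_k. \tag{1}$$
For a rank-one slice $X_k=\gamma xy^*$, this reads
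$$\Psi(\mathcal X)_k=\gamma^{-1}\Big(\gamma x-\eta\frac{G_ky}{|y|^2}\Big)\Big(\bar\gamma y-\eta\frac{G_k^*x}{|x|^2}\Big)^*. \tag{2}$$

The scaled projection $\mathcal P_B$ (Anonymous, n.d., Eq. (7)) also depends only on the product. It maps every slice $X_k$ to $D_1X_kD_2$, where
$$D_1=\operatorname{diag}(\min\{1,\theta/\rho_i\}),\qquad D_2=\operatorname{diag}(\min\{1,\theta/\tau_j\}),\qquad \theta=B\sqrt{\ell/n},$$
with $\rho_i^2=\sum_k|X_k(i,:)|^2$ and $\tau_j^2=\sum_k|X_k(:,j)|^2$. The iteration is
$$\mathcal X^{t+1}=\mathcal P_B(\Psi(\mathcal X^t)). \tag{3}$$

Let $B_\star$ be the least $B$ for which $\mathcal P_B$ fixes $\mathcal X^\star$. Averaging over rows gives $B_\star\ge\sigma$. The radii prescribed by Anonymous (n.d.) satisfy $B\ge1.02B_\star$, and the synthetic experiments there use $B=\infty$. The spectral initialization $\mathcal X^{\rm sp}$ is the slicewise best rank-$r$ approximation of $p^{-1}\mathcal P_\Omega(\mathcal X^\star)$.

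**The example.** Let $10$ divide $n$, and split the coordinates into groups of sizes $n/10$, $n/10$ and $8n/10$. Define unit vectors by their values on these groups:
$$u=\frac{(1,1,1)}{\sqrt n},\qquad w=\frac{(4,8,1)}{\sqrt{8.8\,n}},\qquad v=\frac{(8,4,1)}{\sqrt{8.8\,n}}.$$
Set
$$X^\star_k=uv_k^T,\qquad v_0=w,\qquad v_k=v\quad(k\ne0). \tag{4}$$
This tensor is real and $8$-incoherent, and $r=\kappa=\sigma=\|\mathcal X^\star\|_F=1$.

### 4.2 Lower Bound and Matching Guarantee

**Theorem 1 (Convergence to zero).** *Fix $0<\eta\le2/3$. Let $\mathcal X^\star$ be given by (4), with $n$ sufficiently large in terms of $\eta$, and assume*
$$\ell\ge n^2,\qquad \Lambda\le n^{1/20},\qquad n^{-1/3}\le p\le0.99. \tag{5}$$
*Consider starts $\mathcal X^0$ with rank-one slices that satisfy*
$$|X^0_k(i,j)-X^\star_k(i,j)|\le C_\eta\Lambda\sqrt{np/\ell}\;X^\star_k(i,j)\quad\text{for all }i,j,k. \tag{6}$$
*For a suitable constant $C_\eta$, the following hold with high probability.*

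*(a) If $1.02B_\star\le B<\infty$, there is a nonempty relatively open set of such starts from which (3) is well defined for all $t$ and*
$$\|\mathcal X^t\|_F\le e^{-t^2/50}\qquad(t\ge2).$$

*(b) If $B=\infty$, then $\|\mathcal X^2\|_F$ is unbounded over such starts.*

The next theorem applies to every incoherent tensor whose slices have a common rank. Its sampling condition is free of $\kappa$ and logarithmic in $\ell$.

**Theorem 2 (Local convergence).** *Let $\mathcal X^\star$ be $\mu$-incoherent with all slices of rank $r$. Assume $\ell\ge n$ and $p\ge C\mu r\Lambda/n$, and put*
$$\varrho=\min\Big\{\sqrt{\frac{np}{\mu r\Lambda\ell}},\ \Big(\frac p{\Lambda\ell}\Big)^{1/4}\Big\}.$$
*With high probability, the following holds for all $0<\eta\le2/3$ and all starts with rank-$r$ slices. If*
$$\max_k\|X^0_k-X^\star_k\|_F\le c\sigma,\qquad\|\mathcal X^0-\mathcal X^\star\|_F\le c\sigma\varrho, \tag{7}$$
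*and $B\ge B_\star+\sqrt n\|\mathcal X^0-\mathcal X^\star\|_F$, then*
$$\|\mathcal X^t-\mathcal X^\star\|_F\le(1-0.6\eta)^t\|\mathcal X^0-\mathcal X^\star\|_F\qquad(t\ge0).$$
*The constants $c,C$ are absolute.*

The error slices have rank at most $2r$, so (7) holds whenever $\|\mathcal X^0-\mathcal X^\star\|\le c\sigma\varrho/\sqrt{2r}$. If $\ell\ge n^2$, the first term in $\varrho$ is the smaller one, and every $B\ge1.02B_\star$ is allowed.

Define the *radius of attraction* as the supremum of those $R$ for which (3) converges to $\mathcal X^\star$ from every start with rank-$r$ slices and $\|\mathcal X^0-\mathcal X^\star\|\le R$. The two theorems give the following.

**Corollary 3 (Sharp radius).** *In the setting of Theorem 1(a), with high probability the radius of attraction lies between $c\Lambda^{-1/2}\sqrt{np/\ell}$ and $C_\eta\Lambda\sqrt{np/\ell}$.*

We can now compare this radius with the error of the spectral initialization.

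**Corollary 4 (Reach of the two-step argument).** *Each statement holds with high probability.*

*(a) Let $\mathcal X^\star$ be $\mu$-incoherent with all slices of rank $r$, and let $n\le\ell\le c\,n^2p^3/(\kappa^4\mu^2r^4\Lambda^3)$. Then $\mathcal X^{\rm sp}$ satisfies (7). Hence (3), with $B=\infty$ and $0<\eta\le 2/3$, converges from it at rate $1-0.6\eta$.*

*(b) In the setting of Theorem 1, let $\ell\ge C'_\eta\Lambda^2n^2p^2$ for a large enough constant $C'_\eta$. Then every start satisfying (6) is closer to $\mathcal X^\star$ than $\mathcal X^{\rm sp}$ is, in both the spectral and the Frobenius norm.*

Restricting the ball to incoherent iterates does not avoid (b), because (6) controls every entry of every Fourier slice.

### 4.3 Proof Outline

Theorem 1 follows from an invariant region and a construction that enters it. Both lemmas below assume the setting of that theorem. Put $\delta=n^{-1/4}$.

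**Definition 2 (Trapped tensor).** Let $D$ be either $\{0\}$ or $\mathbb G\setminus\{0\}$. A tensor is *$\Gamma$-trapped with dominant set $D$* if its slices can be written as $\lambda_kx_ky_k^*$, with $\lambda_k\ne0$, so that:

1. $|x_k-u|<\delta$ and $|y_k-v_k|<\delta$ for all $k$;
2. $|x_k(i)-u(i)|<u(i)/2$ and $|y_k(j)-v_k(j)|<v_k(j)/2$ for all $k\in D$ and all $i,j$;
3. $\min_{k\in D}|\lambda_k|>\Gamma\max_{k\notin D}|\lambda_k|$.

The *height* of this representation is $S=(\sum_{k\in D}|\lambda_k|^2)^{1/2}$.

**Lemma 5.** *For finite $B$ there is $\Gamma_0=\Gamma_0(n,\ell,p,\eta,B)$ such that the following holds with high probability. If $\widetilde{\mathcal X}$ is $\Gamma$-trapped with height $S$, and $\Gamma,S\ge\Gamma_0$, then $\|\mathcal P_B\widetilde{\mathcal X}\|_F\le\Gamma_0/S$. Moreover, $\Psi(\mathcal P_B\widetilde{\mathcal X})$ is $1.05\,\Gamma$-trapped, with the complementary dominant set and height at least $S\Gamma/\Gamma_0$.*

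**Lemma 6.** *With high probability, for every $\Gamma$ there is a start $\mathcal X^0$ satisfying (6) strictly and having these properties. Both $\mathcal X^0$ and $\Psi(\mathcal X^0)$ have rank-one slices and satisfy $\rho_i,\tau_j<\theta$ for $B=1.02B_\star$. The tensor $\Psi(\Psi(\mathcal X^0))$ is $\Gamma$-trapped with height greater than $\Gamma$.*

*Proof of Theorem 1.* Part (b) is immediate from Lemma 6. For (a), apply Lemma 6 with $\Gamma\ge\Gamma_0$. Its conclusions are open conditions on $\mathcal X^0$. By Lemma 5, for $t\ge2$ the tensor $\Psi(\mathcal X^{t-1})$ has height $S_t\ge1.05^{(t-2)(t-3)/2}\,\Gamma$, and $\|\mathcal X^t\|_F\le\Gamma_0/S_t$. Since $\frac12\log1.05>\frac1{50}$, a large enough $\Gamma$ gives the claim. ∎

## 5 Conclusion

In the range (5), the worst-case radius of attraction of projected ScaledGD, for bounded rank and incoherence, is $\sigma\sqrt{np/\ell}$ up to logarithms. Beyond this radius the iteration can lose the whole tensor.

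The failing starts depend on $\Omega$, and we do not show that the spectral initialization is one of them. Our result shows that its distance from the truth cannot certify convergence in the regime of Corollary 4(b). A guarantee there needs more information about the iterates, such as a leave-one-out analysis (Ma et al., 2020), or a change to the algorithm.

## A Proofs of the Main Results

### A.1 Technical Lemmas

Put $\xi_{ijg}=p^{-1}\mathbf 1_{(i,j,g)\in\Omega}-1$, which has variance $s^2=(1-p)/p$. Define $H_m(i,j)=\ell^{-1}\sum_g\chi_m(g)\xi_{ijg}$. The self-adjoint operator $\mathcal N=p^{-1}\mathcal P_\Omega-I$ acts by
$$(\mathcal N\mathcal E)_k=\sum_mH_{k-m}\circ E_m .$$
Write $N^\star_k=(\mathcal N\mathcal X^\star)_k$. Let $T$ be the space of complex tensors with slices $A_kV_k^*+U_kA_k'^*$, and let $P_T$ be the orthogonal projection onto it.

We use two inequalities from Tropp (2012). Consider a sum of independent matrices, each of norm at most $R$ and with both dimensions at most $N$. Each bound below fails with probability at most $2Ne^{-x}$.

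- *Bernstein.* If the summands $Z_i$ are centered, the sum has norm at most $C(\sqrt{Vx}+Rx)$, where $V=\max\{\|\sum\mathbb EZ_iZ_i^*\|,\|\sum\mathbb EZ_i^*Z_i\|\}$.
- *Chernoff.* If they are positive semidefinite, the sum has norm at most $C(\|\sum\mathbb EZ_i\|+Rx)$.

Taking $x=C\Lambda$ covers all union bounds below.

**Lemma 7.** *Under the assumptions on $\mathcal X^\star,\ell,p$ in Theorem 2, put $\alpha=C\sqrt{\mu r\Lambda/(np)}$ and $\beta=C\sqrt{\Lambda/(p\ell)}$. With high probability, for all $k$, all $\Delta\in T$ and all tensors $\mathcal Q$:*

*(i) all entries of $H_k$ have modulus at most $\beta$, and hence $\|(\mathcal N\mathcal Q)_k\|_F\le\beta\sum_m\|Q_m\|_F$;*

*(ii) $\|P_T\mathcal N\Delta\|_2\le\alpha\|\Delta\|_2$;*

*(iii) $\|(\mathcal N\Delta)_k\|_F\le\alpha\|\Delta\|_2$ and $\|P_T\mathcal N\mathcal Q\|_2\le\alpha\sum_m\|Q_m\|_F$;*

*(iv) $\|N^\star_k\|\le\alpha\kappa\sigma$.*

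*Proof.* Part (i) is Bernstein's inequality with $R,V\le1/(p\ell)$.

For (ii), each coordinate tensor $e_{ijg}$ satisfies $\|P_Te_{ijg}\|_F^2\le2\mu r/n$. Apply Bernstein's inequality to $\sum\xi_{ijg}(P_Te_{ijg})(P_Te_{ijg})^*$ with $R,V\le2\mu r/(np)$.

For (iv), the entries of $\mathcal X^\star/(\kappa\sigma)$ are at most $\mu r/n$ in modulus. Its horizontal and lateral slices have squared norm at most $\mu r/n$. Bernstein's inequality therefore applies with $R,V\le\mu r/(np)$.

For (iii), write $\Delta_m=A_mV_m^*+U_mA_m'^*$ with orthogonal summands. Fix $i$ and $k$. The first summands contribute to $(\mathcal N\Delta)_k(i,j)$ the bilinear pairing of $(A_m(i,:))_m$ with
$$b_j=\big(H_{k-m}(i,j)\overline{V_m(j,:)}\big)_m\in\mathbb C^{\ell r}.$$
The vectors $b_j$ are independent, and orthogonality of characters gives $\sum_j\mathbb Eb_jb_j^*=(s^2/\ell)I$.

With high probability, each tube $(i,j,:)$ contains at most $2p\ell$ samples. In that case Parseval's identity gives $|b_j|^2\le3\mu r/(np)$. Apply Chernoff's inequality, replacing $b_j$ by zero when its tube has more samples. Since $\ell\ge n$, we obtain $\|\sum_jb_jb_j^*\|\le\alpha^2/2$.

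Summing over $i$, and treating the second summands by columns, proves the first inequality in (iii). The second follows by duality. ∎

Let $h^i_m\in\mathbb C^n$ be row $i$ of $H_m$, written as a column, and put $K^i_k=\sum_{m\ne0}h^i_{k-m}(h^i_m)^T$. Let $\Xi$ be the $n^2\times\ell$ matrix with entries $\xi_{ijg}$. Put $q=w/(\sqrt n\,v)$ and $q'=v/(\sqrt n\,w)$.

**Lemma 8.** *Under (4) and (5), with high probability, for all $i$ and $k$:*

*(i) $\|K^i_k-s^2\mathbf 1_{k=0}I\|\le Cp^{-1}\sqrt{\Lambda/n}$;*

*(ii) $\|\Xi\|^2\le C\ell\Lambda/p$ and $|q^Th^i_k|\le C\beta$;*

*(iii) all entries of $(N_k^{\star})^*u$, $N^\star_ku$, $N^\star_kq$ and $N^\star_kq'$ have modulus at most $C\alpha/\sqrt n$.*

*Proof.* Adding the term $m=0$ to $K^i_k$ changes it by at most $n\beta^2$ in norm. The result is $\ell^{-1}\sum_g\chi_k(g)\xi_{i:g}\xi_{i:g}^T$, whose mean is $s^2\mathbf 1_{k=0}I$. Bernstein's inequality with $R,V\le Cn/(p^2\ell)$, together with (5), gives (i).

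For (ii), use $R\le1/p$ and $V\le\ell/p$ for $\Xi$, and $R,V\le C/(p\ell)$ for $q^Th_k^i$.

For (iii), note that
$$N^\star_k=\xi_{::0}\circ uv^T+H_k\circ u(w-v)^T. \tag{8}$$
The second term has entries $O(\beta/n)$, and $\beta\le C\alpha$. For the first term, apply the scalar Bernstein inequality with $R\le C/(pn^{3/2})$ and $V\le C/(pn^2)$. ∎

### A.2 Proof of Theorem 2

Work on the event of Lemma 7 and scale so that $\sigma=1$. For an iterate with error $\mathcal E=\mathcal X-\mathcal X^\star$, put $e_k=\|E_k\|_F$, $e=\|\mathcal E\|_2$ and $N_k=(\mathcal N\mathcal E)_k$. Then $G_k=E_k+N_k$.

Suppose that $\max_ke_k\le c_0$, a small absolute constant. Then $\|X_k^\dagger\|\le2$. The projections onto the column and row spaces of $X_k$ differ from those of $X_k^\star$ by at most $Ce_k$ in Frobenius norm. The component of $E_k$ normal to $T$ equals
$$(I-U_kU_k^*)E_kX_k^\dagger E_k(I-V_kV_k^*),$$
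so its norm is at most $2e_k^2$. Exchanging $X_k$ and $X_k^\star$ gives the same bound for the component of $E_k$ in $\ker M_k$.

Lemma 7 now yields
$$\max_k\|N_k\|_F\le\nu:=\alpha e+2\beta e^2,\qquad\|P_T\mathcal N\mathcal E\|_2\le\alpha e+2\alpha e^2.$$
Comparing $M_k$ with its value at $X^\star_k$, we obtain
$$\Big(\sum_k\|M_k(N_k)\|_F^2\Big)^{1/2}\le2\|P_T\mathcal N\mathcal E\|_2+C\nu e\le C(\alpha+\nu)e. \tag{9}$$

The self-adjoint operator $M_k$ has eigenvalues in $\{0,1,2\}$, and $|1-2\eta|\le1-\eta$. Hence
$$\|E_k-\eta M_k(E_k)\|_F^2\le(1-\eta)^2e_k^2+8\eta e_k^4.$$
Also,
$$\|G_kX_k^\dagger G_k\|_F\le2(c_0+\nu)\big(e_k+\|M_k(N_k)\|_F\big).$$
If $\nu\le c_0/5$, then (1) shows that the errors of $\Psi(\mathcal X)$ satisfy
$$e_k^+\le(1-0.8\eta)e_k+2\eta\|M_k(N_k)\|_F .$$
Thus $e_k^+\le(1-0.8\eta)c_0+4\eta\nu\le c_0$, and the new slices still have rank $r$. By (9), $e^+\le(1-0.6\eta)e$ once $\alpha$ and $\nu$ are below a small absolute constant.

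The sampling condition makes $\alpha$ small, and (7) makes $\nu$ small at $t=0$. Since $e$ decreases, $\nu$ stays small. Every $\rho_i$ and $\tau_j$ exceeds its value at $\mathcal X^\star$ by at most $e$, so the assumption on $B$ keeps the projection inactive. Induction completes the proof. ∎

### A.3 Proof of Lemma 5

In this subsection and the next, we work on the events of Lemmas 7 and 8. Constants may depend on $\eta$. From (5),
$$\alpha\Lambda=o(\delta),\qquad\sqrt n\,\alpha\delta=o(1). \tag{10}$$
Let $v_D$ be the common value of $v_k$ for $k\in D$.

**The projection.** The weights $|\lambda_k|^2/S^2$, $k\in D$, sum to one. Apply the triangle inequality in the corresponding weighted Euclidean norm. By conditions 1 and 2, the dominant slices alone give
$$|\rho/S-u|+|\tau/S-v_D|\le C\delta,\qquad \rho_i/S\asymp\tau_j/S\asymp n^{-1/2}.$$
The other slices change each entry of $\rho/S$ and $\tau/S$ by at most $C\sqrt\ell/\Gamma$. These estimates therefore persist for large $\Gamma_0$.

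For large $\Gamma_0$, all $\rho_i$ and $\tau_j$ also exceed $\theta$. Hence $\mathcal X=\mathcal P_B\widetilde{\mathcal X}$ has slices $\gamma_kx_k'y_k'^*$ with
$$\gamma_k=\frac{\theta^2n\lambda_k}{S^2},\qquad|x_k'-u|+|y_k'-z_k|\le C\delta,\qquad z_k=\frac{v_k}{\sqrt n\,v_D}\in\{u,q,q'\}.$$
In particular $\|\mathcal X\|_2\le C\theta^2n/S$, which proves the first claim.

**The gradient step.** We have $G_k=-uv_k^T-N_k^\star+O(\theta^2n/(pS))$. Put $\varphi_k=v_k^Tz_k/|z_k|^2$. By (2), $\Psi(\mathcal X)_k=\lambda_k^+x_k^+(y_k^+)^*$, where
$$|\lambda_k^+|=\frac{\eta^2\varphi_k(1+O(\delta))}{|\gamma_k|},\qquad x_k^+=u+\frac{N^\star_ky_k'}{v_k^Ty_k'}+\epsilon_k,\qquad y_k^+=v_k+\frac{(N_k^{\star})^*x_k'}{u^Tx_k'}+\epsilon_k'.$$
The vectors $\epsilon_k,\epsilon_k'$ tend to zero uniformly as $\Gamma_0\to\infty$. The denominators $v_k^Ty_k'$ and $u^Tx_k'$ are bounded away from zero.

By Lemma 7(iv), the two noise terms have Euclidean norm $O(\alpha)=o(\delta)$. By Lemma 8(iii) and (10), their entries are $O(\alpha/\sqrt n+\alpha\delta)=o(n^{-1/2})$. So conditions 1 and 2 hold for every new slice.

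**The gap.** For $k\in D$ we have $z_k=u$, and
$$\sqrt{8.8}\,\varphi_k=0.4+0.8+0.8=2.$$
For $k\notin D$, the vector $\sqrt n\,z_k$ takes the values $2,\frac12,1$ where $\sqrt{8.8n}\,v_k$ takes the values $8,4,1$. Therefore
$$\sqrt{8.8}\,\varphi_k=\frac{1.6+0.2+0.8}{0.4+0.025+0.8}=\frac{104}{49}.$$
For $k\notin D$ and $m\in D$, it follows that
$$\frac{|\lambda_k^+|}{|\lambda_m^+|}=\frac{52}{49}(1+O(\delta))\frac{|\lambda_m|}{|\lambda_k|}>1.05\,\Gamma .$$
Finally, for $k\notin D$ we have $|\lambda_k|<S/\Gamma$. Thus $|\lambda_k^+|\ge c\eta^2S\Gamma/(\theta^2n)\ge S\Gamma/\Gamma_0$ for large $\Gamma_0$. ∎

### A.4 Proof of Lemma 6

**Step 1: prescribing the gradient in slice zero.** The matrix $K_0^i$ is real and symmetric. By Lemma 8(i), it is invertible with $\|(K^i_0)^{-1}\|\le Cp$. Given a real $n\times n$ matrix $Z$ with rows $Z_i$, written as columns, define
$$\omega^i=(K_0^i)^{-1}(Z_i/v),\qquad a_m(i)=(h_m^i)^T\omega^i\quad(m\ne0).$$
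Let $\mathcal S(Z)$ have slices $a_mv^T$ for $m\neq0$, and a zero slice at $m=0$. This tensor is real, belongs to $T$, and is linear in $Z$.

Row $i$ of $(\mathcal N\mathcal S(Z))_k$ is $v\circ K_k^i\omega^i$. Consequently,
$$(\mathcal N\mathcal S(Z))_0=Z,\qquad\|(\mathcal N\mathcal S(Z))_k\|_F\le C\sqrt{\Lambda/n}\,\|Z\|_F\quad(k\ne0). \tag{11}$$
Since $|\omega^i|\le Cp\sqrt n|Z_i|$, we also have
$$\sum_m|a_m|^2\le Cnp\|Z\|_F^2,\qquad\max_m|a_m|^2\le C\Lambda\|Z\|_F^2,\qquad\sum_m|u^Ta_m|^2\le C\Lambda\|Z\|_F^2. \tag{12}$$
The first bound uses $\sum_m|a_m(i)|^2=(\omega^i)^TK_0^i\omega^i$. The second uses $|h_m^i|^2\le n\beta^2$ and $\ell\ge n^2$. For the third, Parseval's identity bounds the sum by $\|\Xi\|^2(n\ell)^{-1}\sum_i|\omega^i|^2$.

For $Z^\circ=uw^T/\eta$ there is a stronger bound. Here $\omega^i=(\eta s^2)^{-1}(q+O(\sqrt{\Lambda/n}))$, with the error in Euclidean norm. Lemma 8(ii) gives
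$$|a_m^\circ(i)|\le Cp\beta\sqrt\Lambda\le C\Lambda\sqrt{np/\ell}\;u(i). \tag{13}$$
In particular, $|a_m^\circ|\le C\Lambda/\sqrt n$.

**Step 2: a family of starts that erase slice zero.** Put $W^\circ=(\eta^{-1}-1)uw^T$. Let $\mathbb B$ be the closed Frobenius ball of radius $\delta$ around $W^\circ$ in $\mathbb R^{n\times n}$.

For $W\in\mathbb B$, let $\varsigma xy^T$ be its best rank-one approximation, with unit vectors $x,y$. This approximation is real analytic in $W$, because the top singular value is simple. Define
$$\lambda=\frac{\eta\varsigma}{1-\eta},\qquad F=\lambda xy^T-uw^T,\qquad Z=W+uw^T-H_0\circ F.$$
Both $F$ and $Z-Z^\circ$ have Frobenius norm $O(\delta)$, and both vanish at $W^\circ$.

With $a_m$ determined by $Z$, set
$$X^0_0=\lambda xy^T,\qquad X^0_m=(u+a_m)v^T\quad(m\ne0).$$
By (11), the gradient in slice zero is $F+H_0\circ F+Z=\lambda xy^T+W$. Since $\lambda=\eta(\lambda+\varsigma)$, both factors in (2) vanish. So slice zero of $\mathcal X^1=\Psi(\mathcal X^0)$ is zero.

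**Step 3: the next gradient.** All estimates in this step are uniform on $\mathbb B$, and sums run over $m\neq0$. Split $a_m=a_m^\circ+(a_m-a_m^\circ)$ and use (12) and (13). This gives $\max_m|a_m|=o(1)$ and
$$\sum_m|a_m|^4\le C(\Lambda^2/n)\,np+C(\Lambda\delta^2)(np\delta^2)\le C\Lambda^2.$$

Let $N_m=(\mathcal N(\mathcal X^0-\mathcal X^\star))_m$. By (11) and Lemma 7(i), $\|N_m\|_F\le C\sqrt{\Lambda/n}$ for $m\ne0$. By Lemma 7(ii) and (iii),
$$\sum_m\big(|N_mv|^2+|N_m^*u|^2\big)\le C\alpha^2np\le C\Lambda.$$
Formula (2) gives $X_m^1=(u+(1-\eta)a_m-\eta N_mv)(v+f_m)^*$, where
$$f_m=-\eta\,\frac{(a_m^*u+|a_m|^2)v+N_m^*u+N_m^*a_m}{|u+a_m|^2}.$$
The preceding bounds and (12) imply $\sum_m|f_m|^2\le C\Lambda^2$.

We can therefore write
$$\mathcal X^1-\mathcal X^\star=(1-\eta)\mathcal S(Z)+\Delta+\mathcal Q. \tag{14}$$
Here $\Delta_0=0$, $Q_0=-uw^T$, and for $m\neq 0$,
$$\Delta_m=-\eta N_mvv^T+uf_m^*,\qquad Q_m=((1-\eta)a_m-\eta N_mv)f_m^*.$$
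Thus $\Delta\in T$ and $\|\Delta\|_2+\|\mathcal Q\|_2\le C\Lambda$. By Cauchy–Schwarz, $\|Q_0\|_F+\sum_m\|Q_m\|_F\le C\Lambda\sqrt{np}$.

By Lemma 7(i), (iii) and (10), every slice of $\mathcal N(\Delta+\mathcal Q)$ has Frobenius norm at most $C\alpha\Lambda+C\beta\Lambda\sqrt{np}=o(\delta)$. Together with (11), this shows that the gradient at $\mathcal X^1$ satisfies
$$G_0^1=(1-\eta)W-\eta uw^T+\Theta(W),\qquad G_m^1=X_m^1-uv^T+o(\delta)\quad(m\ne0), \tag{15}$$
where $\sup_{\mathbb B}\|\Theta\|_F=o(\delta)$.

**Step 4: making $G_0^1$ invertible.** The real matrix $G_0^1$ depends real analytically on $W$. For any $Y$ with $\|Y\|_F\le\delta/10$, the map
$$W\mapsto W^\circ+\frac{Y-\Theta(W)}{1-\eta}$$
sends $\mathbb B$ into itself. Brouwer's theorem gives a fixed point, at which $G_0^1=(1-\eta)W^\circ-\eta uw^T+Y$.

So the image of $W\mapsto G^1_0$ contains a ball, and the analytic function $\det G_0^1$ is not identically zero. It is therefore nonzero at points arbitrarily close to $W^\circ$.

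Fix such a point, close enough that (6) holds strictly and (13) holds for $a_m$ with a larger constant. Then $|a_m|+|N_mv|+|f_m|\le C\Lambda/\sqrt n$. By (15), $\|G_m^1\|_F=o(\delta)$ for $m\ne0$. By (2), the next update of each such slice has the form $x_my_m^*$ with
$$|x_m-u|+|y_m-v|=o(\delta). \tag{16}$$

We next check the projection. The Fourier entries of $\mathcal X^0$ and of $\mathcal X^\star+(1-\eta)\mathcal S(Z)$ have relative error $o(1)$. The remaining terms in (14) have $\|\cdot\|_2$-norm $O(\Lambda)=o(\sqrt{\ell/n})$. Hence both $\mathcal X^0$ and $\mathcal X^1$ satisfy $\rho_i,\tau_j<1.02B_\star\sqrt{\ell/n}$.

**Step 5: entering the trap.** Denote the invertible matrix $G_0^1$ by $\widehat G$. Choose real vectors $u',w'$, as close to $u,w$ as needed, such that $y^T\widehat G^{-1}u'\ne0$ and $x^T\widehat G^{-T}w'\ne0$. Let $\hat y$ and $\hat x$ be the multiples of $\widehat G^{-1}u'$ and $\widehat G^{-T}w'$ with $y^T\hat y=x^T\hat x=1$.

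In Step 2, keep $X_0^0$ fixed and replace $Z$ by $Z-(\varepsilon/\eta)\hat x\hat y^T$. By (11) and (2), slice zero of $\mathcal X^1$ becomes exactly $\varepsilon^2\lambda^{-1}\hat x\hat y^T$, which has rank one.

Now let $\varepsilon\to0$ with $n$ and $\Omega$ fixed. By continuity, (6), (16) and the projection inequalities persist, and $G_0^1\to\widehat G$. A second application of (2) gives
$$\Psi(\mathcal X^1)_0=\lambda_0x_0y_0^T,\qquad x_0\to u',\qquad y_0\to w',\qquad|\lambda_0|\to\infty.$$
Take $D=\{0\}$ and $\lambda_m=1$ for $m\ne0$. For small enough $\varepsilon\neq0$, the tensor $\Psi(\mathcal X^1)$ is $\Gamma$-trapped with height greater than $\Gamma$. ∎

### A.5 Proof of Corollary 4

(a) The hypothesis implies $p\ge C\mu r\Lambda/n$. By Lemma 7(iv),
$$\|X_k^{\rm sp}-X^\star_k\|_F\le2\sqrt{2r}\,\|N^\star_k\|\le C\kappa\sigma\sqrt{\mu r^2\Lambda/(np)}.$$
The upper bound on $\ell$ makes this at most $c\sigma\varrho$. Since $\varrho\le1$, both conditions in (7) hold, and Theorem 2 applies.

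(b) Fix $k\ne0$ and put $Y=uv^T+N_k^\star$. The residual $Y-X_k^{\rm sp}$ has norm at most $\alpha$. It annihilates the top right singular vector of $Y$, which makes an angle $O(\alpha)$ with $v$. Using (8),
$$|(X_k^{\rm sp}-uv^T)v|\ge|N_k^\star v|-C\alpha^2\ge\Big(\frac1n\sum_i\zeta_i^2\Big)^{1/2}-C(\beta+\alpha^2),\qquad\zeta_i=\sum_j\xi_{ij0}\,v(j)^2.$$
The $\zeta_i$ are independent, with $\mathbb E\zeta_i^2\ge s^2/n$ and $\mathbb E\zeta_i^4\le C/(np)^2$. By Chebyshev's inequality, their mean square is at least $c/(np)$ with high probability. By (5), $\beta+\alpha^2=o((np)^{-1/2})$.

Thus $\mathcal X^{\rm sp}$ has error at least $c/\sqrt{np}$ in both norms. A start satisfying (6) has error at most $C_\eta\Lambda\sqrt{np/\ell}$ in both norms. The latter is smaller when $\ell\ge C_\eta'\Lambda^2n^2p^2$. ∎
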